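\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Fast convergence of a second order dynamical system for maximal comonotone inclusions that need not have a solution}
\author{Claude}
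\date{Autonomous unpublished manuscript}

\begin{abstract}
Tan, Hu and Fang introduced a second order dynamical system and an inertial algorithm for maximal comonotone inclusions, and analyzed them assuming that a solution exists. We remove this assumption. For every point $(q,u)$ of the graph of the operator, the residual satisfies $\|\mu(t)\|^2\le\|u\|^2+CR(q)^2/t^2$, where $R(q)$ measures the distance from the initial state to $q$. Hence the residual always converges strongly to the vector $v$ of least norm in the closure of the range. If $v$ belongs to the range and the parameters lie in the interior of the admissible region, then $\|\mu(t)-v\|=o(1/t)$ and $\|\mu(t)\|^2-\|v\|^2=o(1/t^2)$. The algorithm has the same properties and applies to every nonexpansive map. This improves the bound $O(\sqrt{\log k}/k)$ of Park and Ryu for the residual of the optimal Halpern method on inconsistent problems, and we show that their logarithm is unavoidable for that method. Further examples show that our exponents are sharp.
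\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\cH$ be a real Hilbert space and let $\cA:\cH\to2^{\cH}$ be maximally $\rho$-comonotone (Definition \ref{def:co}). We study the problem
\begin{equation}\label{problem}
\text{find } x^*\in\cH \text{ such that } 0\in\cA(x^*),
\end{equation}
without assuming that it has a solution. The closure of the range of $\cA$ is convex, so it has a unique element $v$ of least norm, which we call the \emph{minimal vector} of $\cA$. Problem \eqref{problem} is solvable exactly when $v=0$ and $v\in\ran\cA$. In general, the most a method can do is to produce values of $\cA$ close to $v$. This matters in practice because solvability is seldom known in advance, and splitting solvers use approximations of $v$ to certify infeasibility \cite{Banjac,ParkRyu}.

The classical method for \eqref{problem} is the proximal point algorithm \cite{Rockafellar}, which iterates a resolvent $T$ of $\cA$. The resolvents of comonotone operators are nonexpansive for a suitable index \cite{BMW}. If $T$ is nonexpansive and has a fixed point, the optimal Halpern method
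\begin{equation}\label{OHM}
h_{k+1}=\frac1{k+1}h_1+\frac k{k+1}Th_k
\end{equation}
satisfies $\|h_k-Th_k\|=O(1/k)$; see Lieder \cite{Lieder} and Kim \cite{Kim}. Inertial methods with a correction term give $o(1/k)$ together with weak convergence; see Maing\'e \cite{Mainge}, Bo\c t and Nguyen \cite{BN}, and Bo\c t, Chenchene and Fadili \cite{BCF}.

Less is known when $T$ has no fixed point. Let $v$ be the element of least norm in the closure of $\ran(Id-T)$. Pazy \cite{Pazy} proved that $T^kx/k\to-v$. Baillon, Bruck and Reich \cite{BBR} proved that $T^kx-T^{k+1}x\to v$ if $T$ is averaged. The best residual rate that we know for general nonexpansive maps is due to Park and Ryu \cite{ParkRyu}: if $v\in\ran(Id-T)$, then \eqref{OHM} satisfies
\begin{equation}\label{PR}
\|h_k-Th_k-v\|^2=O\Big(\frac{\log k}{k^2}\Big).
\end{equation}
They also obtain a worst-case lower bound of order $k^{-2}$ and show that normalized iterates reach it. Normalized iterates, however, are averages of residuals and need not be the residual at any point.

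In continuous time, the model of Su, Boyd and Cand\`es \cite{SBC} was adapted to monotone operators in \cite{AP,AL,BCN}. For comonotone operators, Tan, Hu and Fang \cite{THF} proposed the system
\begin{equation}\label{DS}
\mu(t)=\cA_\eta x(t),\qquad \ddot x(t)+\dot\mu(t)+\frac\alpha t\dot x(t)+\frac\beta t\mu(t)=0,
\end{equation}
where $\cA_\eta$ is the Yosida regularization. Their main theorem \cite[Theorem 4.1]{THF} assumes $\zer\cA\ne\emptyset$, $\eta>\max\{-2\rho,0\}$, $\beta>1$ and $\alpha\ge\beta+1$. It states that $t\|\mu(t)\|^2$ and $t\|\dot x(t)\|^2$ are integrable, that $\|\mu(t)\|$ and $\|\dot x(t)\|$ are $o(1/t)$, and that $x(t)$ converges weakly to a zero. For $1<\beta<\alpha-1$, these conclusions are proved in \cite{BCF} for any monotone Lipschitz operator with a zero. Implicit, regularized and splitting variants are studied in \cite{THF2,THF3,TangDong,SAHM}. All of these analyses concern solvable problems.

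Our main result needs no solvability assumption. For $\beta>1$ and $\alpha\ge\beta+1$, we prove that every trajectory of \eqref{DS} satisfies
\begin{equation}\label{intro}
\|\mu(t)\|^2\le\|u\|^2+C\,\frac{R(q)^2}{t^2}\qquad\text{for all }(q,u)\in\gra\cA .
\end{equation}
Here $C$ depends only on $\alpha$ and $\beta$, and $R(q)$ is $\|x(t_0)-q\|$ plus a term determined by the initial data. The essential feature is the coefficient one in front of $\|u\|^2$, which allows us to subtract $\|v\|^2$ from both sides. An inequality of this form is classical for the gradient flow of a convex function \cite[Theorem 4.3.2]{AGS}. In our setting there is no potential. We obtain the following results.
\begin{itemize}
\item For every $\cA$, we have $\mu(t)\to v$ and $\dot x(t)\to-\frac\beta\alpha v$ strongly, with a quantitative bound.
\item If $v\in\ran\cA$ and $\alpha>\beta+1$, the integral estimates and the $o(1/t)$ rates of \cite{THF} hold for $\mu(t)-v$ and $\dot x(t)+\frac\beta\alpha v$. Moreover $\|\mu(t)\|^2-\|v\|^2=o(1/t^2)$. The solvable case is the case $v=0$.
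\item The same holds for the algorithm of \cite{THF}, on a range of $\eta$ that covers all nonexpansive maps. Under the hypothesis of \eqref{PR}, it achieves $o(k^{-2})$ in place of $O(k^{-2}\log k)$. We also show that \eqref{PR} is sharp for \eqref{OHM}, already in $\bR^3$.
\end{itemize}

As in \cite{BM,ParkRyu}, we compare the trajectory with a uniformly drifting one. For an arbitrary $u$, the energy that measures their distance need not decrease. The new step is to control its increase by applying monotonicity between the current point and a well chosen \emph{later} point of the trajectory.

Section 2 collects preliminary facts and proves the lemma that carries out this step. Section 3 treats well-posedness. Sections 4 and 5 analyze the system and the algorithm. Section 6 gives examples that show the limits of the results.

\section{Preliminaries}

We write $\gra\cA$, $\ran\cA$ and $\zer\cA$ for the graph, the range and the set of zeros of $\cA$. For $\lambda>0$, the resolvent is $J_\lambda^{\cA}=(Id+\lambda\cA)^{-1}$ and the Yosida regularization is $\cA_\lambda=\lambda^{-1}(Id-J_\lambda^{\cA})$. For $a\in\bR$ we put $a_\pm=\max\{\pm a,0\}$.

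\begin{definition}[See \cite{BMW}]\label{def:co}
Let $\rho\in\bR$. A subset of $\cH\times\cH$ is \emph{$\rho$-comonotone} if
$\ip{z-z'}{a-a'}\ge\rho\|a-a'\|^2$ for any two of its points $(z,a)$ and $(z',a')$. An operator is \emph{maximally $\rho$-comonotone} if its graph is maximal among such sets.
\end{definition}

By Zorn's lemma, every $\rho$-comonotone set lies in the graph of a maximally $\rho$-comonotone operator. The next definition adapts the enlargement of Burachik, Iusem and Svaiter \cite{BIS}.

\begin{definition}
For $\varepsilon\ge0$, let $\gra_\varepsilon\cA$ be the set of pairs $(q,u)$ such that
\[
\ip{z-q}{a-u}\ge\rho\|a-u\|^2-\varepsilon\qquad\text{for all }(z,a)\in\gra\cA .
\]
If $\cA$ is maximally $\rho$-comonotone, then $\gra_0\cA=\gra\cA$.
\end{definition}

\begin{proposition}\label{prop:basic}
Let $\cA$ be maximally $\rho$-comonotone and $\lambda>\max\{-\rho,0\}$.
\begin{itemize}
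\item[(i)] $\cA_\lambda$ is single-valued, defined on all of $\cH$, and $(\rho+\lambda)$-cocoercive. Moreover $u=\cA_\lambda x$ if and only if $u\in\cA(x-\lambda u)$.
\item[(ii)] If $x_j\rightharpoonup x$ and $\cA_\lambda x_j\to0$, then $x\in\zer\cA$.
\item[(iii)] The closure of $\ran\cA$ is convex. Its element $v$ of least norm satisfies
\[
\ip{u-v}{v}\ge0\quad\text{and}\quad\|u-v\|^2\le\|u\|^2-\|v\|^2\qquad(u\in\ran\cA).
\]
\item[(iv)] If $u\in\cA(q-ru)$ for all $r\ge0$, then $u=v$.
\end{itemize}
\end{proposition}

\begin{proof}
The bijection $(z,a)\mapsto(a,z-\rho a)$ carries $\rho$-comonotone sets to monotone sets and conversely. Hence $\mathcal B=\cA^{-1}-\rho Id$ is maximally monotone. Since $\cA_\lambda=(\cA^{-1}+\lambda Id)^{-1}=(\mathcal B+(\rho+\lambda)Id)^{-1}$, Minty's theorem gives (i). In (ii),
\[
(\rho+\lambda)\|\cA_\lambda x_j-\cA_\lambda x\|^2\le\ip{\cA_\lambda x_j-\cA_\lambda x}{x_j-x}\to0,
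\]
so $\cA_\lambda x=0$. The range of $\cA$ is the domain of $\mathcal B$, whose closure is convex \cite[Chapter 21]{BC}. The projection theorem then gives (iii). For (iv), let $(z,a)\in\gra\cA$, divide $\ip{z-q+ru}{a-u}\ge\rho\|a-u\|^2$ by $r$, and let $r\to+\infty$. We get $\ip{u}{a-u}\ge0$, so $\|a\|\ge\|u\|$.
\end{proof}

The remaining lemmas serve both continuous and discrete time. Let $\bT$ be either $[t_0,+\infty)$ with $t_0>0$, or $\{t_0,t_0+1,\dots\}$ with $t_0$ a positive integer. In the second case, $\int_r^tf(s)\,ds$ means $\sum_{r\le s<t}f(s)$.

\begin{lemma}\label{lem:elem}
\begin{itemize}
\item[(i)] If $\Delta:\bT\to[0,+\infty)$ is nonincreasing and $\int_{t_0}^\infty s\Delta(s)\,ds<+\infty$, then $t^2\Delta(t)\to0$.
\item[(ii)] Let $f:\bT\to\cH$ and $K>0$ satisfy $\|f(s)-f(t)\|\le K(s-t)/t$ for $s\ge t$. If $\int_{t_0}^\infty\|f(s)\|^2s^{-1}ds<+\infty$, then $f(t)\to0$.
\end{itemize}
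\end{lemma}

\begin{proof}
In (i), for large $t$ the quantity $t^2\Delta(t)$ is at most a fixed multiple of $\int_{t/2}^ts\Delta(s)\,ds$. In (ii), if $\|f(t)\|\ge2\delta>0$, then $\|f\|\ge\delta$ on $\bT\cap[t,(1+\delta/K)t]$. This interval contributes at least $\delta^2\log(1+\delta/K)$ to the integral, which is impossible for large $t$.
\end{proof}

\begin{lemma}[Opial \cite{Opial}]\label{lem:opial}
Let $x:\bT\to\cH$ and let $\Sigma\subset\cH$ be nonempty. Suppose that $\|x(t)-z\|$ converges for each $z\in\Sigma$, and that all weak sequential cluster points of $x(t)$ as $t\to+\infty$ lie in $\Sigma$. Then $x(t)$ converges weakly to a point of $\Sigma$.
\end{lemma}

The next lemma is the main tool. In the applications, $X$ is the position with its drift removed, $M+u$ is the residual, and $S$ bounds the energy up to time $t$.

\begin{lemma}\label{lem:key}
Given $c\in(0,1]$ and $C_0\ge1$, there are an integer $L\ge2$ and a constant $C_1$, depending only on $c$ and $C_0$, with the following property. Let $t\in\bT$, $u\in\cH$ and $R,S,\varepsilon\ge0$. Let $X,M,n:\bT\cap[t_0,Lt]\to\cH$ be continuous. Assume that, for all $s\le\sigma$ in $\bT\cap[t_0,Lt]$,
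\begin{align}
&\ip{M(s)}{X(s)-csu}\ge-\varepsilon,\label{a1}\\
&\ip{M(s)-M(\sigma)}{X(s)-X(\sigma)+c(\sigma-s)u}\ge0,\label{a2}\\
&\|M(s)+u\|^2+\|n(s)\|^2\ge\|u\|^2.\label{a3}
\end{align}
Assume also that
\begin{align}
&S\le C_0\Big(R^2+\varepsilon t+\int_{t_0}^t\ip{M(s)}{X(s)}_-\,ds\Big),\label{b1}\\
&\int_{t_0}^t\big(s\|M(s)\|+\|X(s)\|\big)\,ds\le C_0\,t\sqrt S,\label{b2}\\
&\int_t^{Lt}\Big(\|n(s)\|^2+\frac{\|X(s)+csM(s)\|^2}{s^2}\Big)\frac{ds}s\le C_0\frac S{t^2}.\label{b3}
\end{align}
Then $S\le C_1(R^2+\varepsilon t)$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants that depend only on $c$ and $C_0$, and not on $L$.

\emph{Step 1: choice of a later time.} Since $\int_t^{Lt}ds/s\ge\log L$, by \eqref{b3} there is $\sigma\in\bT\cap[t,Lt]$ for which
\[
B:=\|n(\sigma)\|^2+\frac{\|E\|^2}{\sigma^2}+\frac\varepsilon\sigma,\qquad E:=X(\sigma)+c\sigma M(\sigma),
\]
satisfies
\begin{equation}\label{Bsmall}
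t^2B\le\frac{C_0S}{\log L}+\varepsilon t .
\end{equation}
At time $\sigma$, \eqref{a3} and \eqref{a1} give
\[
-\|M(\sigma)\|^2-\|n(\sigma)\|^2\le2\ip{M(\sigma)}{u}
\le\frac{2}{c\sigma}\big(\ip{M(\sigma)}{E}+\varepsilon\big)-2\|M(\sigma)\|^2 .
\]
Comparing the outer terms and using Young's inequality, we get $\|M(\sigma)\|^2\le CB$. The definition of $E$ and the left inequality then yield
\begin{equation}\label{atsigma}
\|M(\sigma)\|\le C\sqrt B,\qquad\|X(\sigma)\|\le C\sigma\sqrt B,\qquad\ip{M(\sigma)}{u}\ge-CB .
\end{equation}

\emph{Step 2: a lower bound at earlier times.} Let $s\le t$ and $\theta=s/\sigma$. Add $1-\theta$ times \eqref{a1} to $\theta$ times \eqref{a2}. The terms in $\ip{M(s)}{u}$ cancel, because $(1-\theta)s=\theta(\sigma-s)$. What remains is
\begin{align*}
\ip{M(s)}{X(s)}\ge{}&-\varepsilon+\theta\ip{M(s)}{X(\sigma)}+\theta\ip{M(\sigma)}{X(s)-X(\sigma)}\\
&+cs(1-\theta)\ip{M(\sigma)}{u}.
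\end{align*}
By \eqref{atsigma},
\[
\ip{M(s)}{X(s)}_-\le\varepsilon+C\sqrt B\,\big(s\|M(s)\|+\|X(s)\|\big)+CsB .
\]

\emph{Step 3: absorption.} Integrate this bound and use \eqref{b1} and \eqref{b2}:
\[
S\le C\big(R^2+\varepsilon t+t\sqrt{BS}+t^2B\big).
\]
Young's inequality and \eqref{Bsmall} give $S\le C(R^2+\varepsilon t)+CS/\log L$. It remains to choose $L$ with $\log L\ge2C$.
\end{proof}

\section{Existence and uniqueness of solutions}

For the system \eqref{DS}, our only assumption on the operator is
\begin{equation}\label{H}
\cA\text{ is maximally $\rho$-comonotone and }\eta>\max\{-\rho,0\}.\tag{H}
\end{equation}
Fix $t_0>0$. A \emph{trajectory} is a function $x:[t_0,+\infty)\to\cH$ such that $x$ and $\dot x$ are locally absolutely continuous and \eqref{DS} holds almost everywhere. The first order reformulation used in \cite[Theorem 3.1]{THF} does not require a zero of $\cA$.

\begin{theorem}\label{thm:exist}
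Under \eqref{H}, any values of $x(t_0)$ and $\dot x(t_0)$ determine a unique trajectory, and it extends to a solution on $(0,+\infty)$. The functions $\mu$ and $\dot x$ are locally Lipschitz, and $\ip{\dot x}{\dot\mu}\ge0$ almost everywhere.
\end{theorem}

\begin{proof}
With $w=\dot x+\mu$, the system is equivalent to
\[
\dot x=w-\cA_\eta x,\qquad\dot w=-\frac1t\big(\alpha w-(\alpha-\beta)\cA_\eta x\big).
\]
By Proposition \ref{prop:basic}(i), the right-hand side is continuous and globally Lipschitz in $(x,w)$, uniformly for $t$ in compact subsets of $(0,+\infty)$. The Cauchy--Lipschitz theorem gives a unique $C^1$ solution on $(0,+\infty)$. Thus $\mu=\cA_\eta x$ and $\dot x=w-\mu$ are locally Lipschitz. The last assertion follows by applying the monotonicity of $\cA_\eta$ to difference quotients.
\end{proof}

\section{Convergence analysis}

From now on $\beta>1$ and $\alpha\ge\beta+1$. We put
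\[
\gamma=\alpha-\beta\ge1,\qquad b=\beta-1>0,\qquad c=\frac\beta\alpha,\qquad\kappa=\frac\alpha{\beta\gamma}.
\]
In Sections 4 and 5, $C$ denotes constants depending only on $\alpha$ and $\beta$, and $f\lesssim g$ means $f\le Cg$. Along a trajectory, define
\begin{gather}
w=\dot x+\mu,\qquad n=\alpha\dot x+\beta\mu=\gamma\dot x+\beta w,\notag\\
N=\|\mu\|^2+\frac{\|n\|^2}{\beta\gamma}=\kappa\big(\gamma\|\dot x\|^2+\beta\|w\|^2\big).\label{N}
\end{gather}
For an operator with constant value $u$, the curve $\hat q-ctu$ solves \eqref{DS}. Given $\hat q,u\in\cH$, we measure the deviation from this motion by
\begin{equation}\label{XMW}
X(t)=x(t)-\hat q+ctu,\qquad M=\mu-u,\qquad W=w-(1-c)u,
\end{equation}
and by the energy
\[
\cE(t)=\frac12\|X(t)\|^2+\frac\gamma{2b}\Big\|X(t)+\frac t\gamma W(t)\Big\|^2 .
\]
Note that $\cE\lesssim\|X\|^2+t^2\|W\|^2\lesssim\cE$. For $u=0$ and $\beta=\alpha/2$, this energy appears in \cite[(3.7)]{SAHM}. Related quadratic energies are used in \cite{BCN,BCF,THF}.

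\begin{lemma}\label{lem:cont}
Under \eqref{H}, for any $\hat q,u\in\cH$ and almost every $t$,
\begin{align}
\dot N&\le-\frac{2\kappa}t\|n\|^2,\label{dN}\\
\dot\cE&=-\ip MX-\frac t\gamma\|W\|^2.\label{dE}
\end{align}
\end{lemma}

\begin{proof}
The system says that $\dot w=-n/t$ and $\ddot x=-\dot\mu-n/t$. Differentiating the second expression for $N$ gives $\dot N=-2\kappa\gamma\ip{\dot x}{\dot\mu}-2\kappa\|n\|^2/t$, which proves \eqref{dN}. Next,
\begin{equation}\label{lin}
\dot X=W-M,\qquad\dot W=-\frac nt,\qquad n=\gamma\dot X+\beta W=\alpha W-\gamma M .
\end{equation}
Hence $\frac d{dt}(X+\frac t\gamma W)=-\frac b\gamma W$, and
$\dot\cE=\ip X{W-M}-\ip{X+\frac t\gamma W}{W}$. This is \eqref{dE}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{H}, $\beta>1$ and $\alpha\ge\beta+1$. Let $x$ be a trajectory of \eqref{DS}, and put
\[
R(q)=\|x(t_0)-q\|+(t_0+\eta)\big(\|\dot x(t_0)\|+\|\mu(t_0)\|\big).
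\]
There is a constant $C$, depending only on $\alpha$ and $\beta$, such that:
\begin{itemize}
\item[(i)] for all $\varepsilon\ge0$, $(q,u)\in\gra_\varepsilon\cA$ and $t\ge t_0$,
\[
\|\mu(t)\|^2\le N(t)\le\|u\|^2+C\Big(\frac{R(q)^2}{t^2}+\frac\varepsilon t\Big);
\]
\item[(ii)] if $\alpha>\beta+1$, then for all $(q,u)\in\gra\cA$,
\[
\int_{t_0}^{+\infty}t\,\big(N(t)-\|u\|^2\big)_+\,dt\le CR(q)^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $(q,u)\in\gra_\varepsilon\cA$. Put $R=R(q)$ and $\Delta=N-\|u\|^2$, and use \eqref{XMW} with $\hat q=q+\eta u$. By \eqref{dN}, $\Delta$ is nonincreasing, so we may assume $\Delta(t_0)>0$. Then $\|u\|^2\le N(t_0)$, and therefore
\begin{equation}\label{init}
\cE(t_0)+t_0^2\Delta(t_0)\lesssim R^2 .
\end{equation}
Since $\mu\in\cA(x-\eta\mu)$, we have
\[
\ip{\mu-u}{x-\hat q}\ge(\rho+\eta)\|\mu-u\|^2-\varepsilon\ge-\varepsilon,
\]
which is \eqref{a1}. Inequality \eqref{a2} is the monotonicity of $\cA_\eta$.

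Let $t_1$ be any time with $\Delta(t_1)>0$. Then $\Delta>0$ on $[t_0,t_1]$, and \eqref{a3} holds there because $\beta\gamma\ge1$. For $t\in[t_0,t_1]$, set
\begin{align*}
S(t)&=\max_{t_0\le s\le t}\big(\cE(s)+s^2\Delta(s)\big)+(\gamma-1)\int_{t_0}^ts\Delta(s)\,ds,\\
K(t)&=R^2+\varepsilon t+\int_{t_0}^t\ip MX_-\,ds .
\end{align*}
We check the three remaining hypotheses of Lemma \ref{lem:key}.

\emph{Step 1: $S(t)\lesssim K(t)$.} Integrating \eqref{dE} and using \eqref{init} gives
\begin{equation}\label{Ebound}
\cE(t)+\int_{t_0}^t\big(\ip MX_++s\|W\|^2\big)\,ds\lesssim K(t).
\end{equation}
We have $\Delta=2\ip Mu+\|M\|^2+\|n\|^2/(\beta\gamma)$. Bound the first term by \eqref{a1} and substitute $\gamma M=\alpha W-n$ in the second. Since $\gamma^{-2}+(\beta\gamma)^{-1}=\kappa/\gamma$, this gives
\begin{equation}\label{alg}
s\Delta\le\frac2c\big(\ip MX+\varepsilon\big)+\frac\kappa\gamma s\|n\|^2+\frac{\alpha^2}{\gamma^2}s\|W\|^2-\frac{2\alpha}{\gamma^2}s\ip Wn .
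\end{equation}
By \eqref{lin}, $-2s\ip Wn\le\frac d{ds}(s^2\|W\|^2)$. Thus \eqref{Ebound} and \eqref{alg} imply
\begin{equation}\label{one}
\int_{t_0}^ts\Delta\,ds\le\frac\kappa\gamma\int_{t_0}^ts\|n\|^2ds+CK(t).
\end{equation}
On the other hand, multiplying \eqref{dN} by $s^2$ and integrating gives
\begin{equation}\label{two}
t^2\Delta(t)+2\kappa\int_{t_0}^ts\|n\|^2ds\le t_0^2\Delta(t_0)+2\int_{t_0}^ts\Delta\,ds .
\end{equation}
Adding $2\gamma$ times \eqref{one} to \eqref{two}, we obtain
\[
t^2\Delta(t)+2(\gamma-1)\int_{t_0}^ts\Delta\,ds\lesssim K(t).
\]
Since $K$ is nondecreasing, this and \eqref{Ebound} prove the claim.

\emph{Step 2: the estimate before time $t$.} By \eqref{dN} and $\Delta(t)\ge0$,
\[
2\kappa\int_{t_0}^ts^2\|n\|^2ds\le t_0^3\Delta(t_0)+3\int_{t_0}^ts^2\Delta\,ds\le3tS(t).
\]
The Cauchy--Schwarz inequality gives $\int_{t_0}^ts\|n\|\,ds\lesssim t\sqrt{S(t)}$. Also $\|X(s)\|+s\|W(s)\|\lesssim\sqrt{S(t)}$ for $s\le t$. Since $\gamma M=\alpha W-n$, it follows that
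\[
\int_{t_0}^t\big(s\|M\|+\|X\|\big)\,ds\lesssim t\sqrt{S(t)} .
\]

\emph{Step 3: the estimate after time $t$.} By \eqref{dN} and $\Delta(t_1)\ge0$,
\[
2\kappa\int_t^{t_1}\frac{\|n\|^2}s\,ds\le\Delta(t)\le\frac{S(t)}{t^2}.
\]
Let $e(s)=X(s)+\frac\beta\gamma sW(s)$. By \eqref{lin}, $\dot e=-\frac b\gamma n$ and $X+csM=e-\frac{cs}\gamma n$. Young's inequality gives
\[
\frac d{ds}\frac{\|e\|^2}{s^2}\le-\frac{\|e\|^2}{s^3}+\frac{b^2}{\gamma^2}\frac{\|n\|^2}s .
\]
Integrating over $[t,t_1]$ and using $\|e(t)\|^2\lesssim S(t)$, we get
\[
\int_t^{t_1}\Big(\|n\|^2+\frac{\|X+csM\|^2}{s^2}\Big)\frac{ds}s\lesssim\frac{S(t)}{t^2}.
\]

\emph{Step 4: conclusion.} The constants in Steps 1--3 depend only on $\alpha$ and $\beta$. They therefore determine an integer $L=L(\alpha,\beta)$ through Lemma \ref{lem:key}. If $t_1\le Lt_0$, then \eqref{init} gives
\[
t_1^2\Delta(t_1)+\int_{t_0}^{t_1}s\Delta\,ds\le2L^2t_0^2\Delta(t_0)\lesssim R^2 .
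\]
If $t_1>Lt_0$, take $t=t_1/L$. The lemma gives $S(t)\lesssim R^2+\varepsilon t$. Since $\Delta$ is nonincreasing,
\[
t_1^2\Delta(t_1)\le L^2t^2\Delta(t),\qquad\int_{Lt_0}^{t_1}s\Delta\,ds\le L^2\int_{t_0}^ts\Delta\,ds .
\]
In both cases,
\[
t_1^2\Delta(t_1)+(\gamma-1)\int_{t_0}^{t_1}s\Delta\,ds\lesssim R^2+\varepsilon t_1 .
\]
This holds whenever $\Delta(t_1)>0$, which proves (i) and (ii).
\end{proof}

We now describe the asymptotic behavior. Let $v$ be the minimal vector of $\cA$, and put
\[
D(t)=\big(\|\mu(t)\|^2-\|v\|^2\big)+\|\mu(t)-v\|^2+\|\dot x(t)+cv\|^2 .
\]
All three terms are nonnegative. One assertion below uses the regularity condition
\begin{equation}\label{reg}
(z_j,u_j)\in\gra\cA,\quad u_j\to v\quad\Longrightarrow\quad\dist(z_j,\cA^{-1}v)\to0 .
\end{equation}

\begin{theorem}\label{thm:asym}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
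\item[(i)] $\mu(t)\to v$, $\dot x(t)\to-cv$ and $x(t)/t\to-cv$ strongly. Moreover
\[
D(t)\le C\inf\Big\{\|u\|^2-\|v\|^2+\frac{R(q)^2}{t^2}+\frac\varepsilon t:\ \varepsilon\ge0,\ (q,u)\in\gra_\varepsilon\cA\Big\}.
\]
\item[(ii)] If $v\in\ran\cA$, then $D(t)=O(t^{-2})$. If also $\alpha>\beta+1$, then
\[
\int_{t_0}^{+\infty}tD(t)\,dt<+\infty\qquad\text{and}\qquad D(t)=o(t^{-2}).
\]
\item[(iii)] If $v\in\ran\cA$, then $\|x(t)+ctv-z\|$ converges for every $z\in\cA^{-1}v+\bR v$. If also \eqref{reg} holds, then $x(t)+ctv$ converges strongly.
\item[(iv)] If $\zer\cA\ne\emptyset$, then $x(t)$ converges weakly to a zero of $\cA$. Otherwise $\|x(t)\|\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\mu(t)\in\ran\cA$ and $\alpha(\dot x+cv)=n-\beta(\mu-v)$. Proposition \ref{prop:basic}(iii) and \eqref{N} therefore give
\begin{equation}\label{DN}
0\le D(t)+\|n(t)\|^2\lesssim N(t)-\|v\|^2 .
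\end{equation}

(i) By Theorem \ref{thm:main}(i), $\|v\|^2\le\lim N(t)\le\|u\|^2$ for each $(q,u)\in\gra_\varepsilon\cA$. Taking the infimum over $\gra\cA$ shows that $N(t)\to\|v\|^2$. Now \eqref{DN} gives the first two limits, and integration gives the third. The bound follows from \eqref{DN} and Theorem \ref{thm:main}(i).

(ii) Apply Theorem \ref{thm:main} with $u=v$, then Lemma \ref{lem:elem}(i) to $N-\|v\|^2$, and use \eqref{DN}.

(iii) Write $z=q+(\eta+r)v$ with $q\in\cA^{-1}v$ and $r\in\bR$. Use \eqref{XMW} with $u=v$ and $\hat q=z$. For $ct\ge r$,
\[
\ip MX=\ip{\mu-v}{x-q-\eta v}+(ct-r)\ip{\mu-v}{v}\ge0 .
\]
By \eqref{dE}, $\cE$ is nonincreasing for $ct\ge r$, and $\int_{t_0}^\infty t\|W\|^2dt<+\infty$. By Theorem \ref{thm:main}(i) and \eqref{DN}, $\frac d{dt}(tW)=W-n=O(1/t)$. Lemma \ref{lem:elem}(ii) gives $tW(t)\to0$. As $X$ is bounded, $\cE-(\frac12+\frac\gamma{2b})\|X\|^2\to0$. Hence $\|X(t)\|$ converges.

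Assume \eqref{reg}. Then there are points $q_s\in\cA^{-1}v$ with $x(s)-\eta\mu(s)-q_s\to0$ as $s\to+\infty$. Take $q=q_s$ and $r=cs$ above. With this choice $X(s)=x(s)-q_s-\eta v\to0$, so $\cE(s)\to0$. Since $\|X(t)\|^2\le2\cE(s)$ for all $t\ge s$, the curve $x(t)+ctv$ satisfies the Cauchy criterion.

(iv) Suppose that $x(t_j)\rightharpoonup\bar x$ for some $t_j\to+\infty$. Since $x(t)/t\to-cv$, we must have $v=0$. Thus $\mu(t_j)\to0$, and $\bar x\in\zer\cA$ by Proposition \ref{prop:basic}(ii). If $\zer\cA=\emptyset$, it follows that no such sequence $x(t_j)$ is bounded. If $\zer\cA\ne\emptyset$, apply (iii) and Lemma \ref{lem:opial}.
\end{proof}

\begin{remark}
When $\zer\cA\ne\emptyset$ and $\alpha>\beta+1$, Theorem \ref{thm:asym} gives all the conclusions of \cite[Theorem 4.1]{THF}. That theorem also asserts the integral estimates for $\alpha=\beta+1$. Its proof obtains them from a term with coefficient $\alpha-\beta-1$, and Example \ref{ex:boundary} shows that they can fail in this case. The strict inequality in Theorem \ref{thm:main}(ii) is therefore necessary.
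\end{remark}

\begin{remark}
If $0\ne v\in\ran\cA$ and $\alpha>\beta+1$, then (ii) gives $\|\mu(t)\|-\|v\|=o(t^{-2})$. Both $v\in\ran\cA$ and \eqref{reg} hold if $\cH$ has finite dimension and $\gra\cA$ is a finite union of polyhedra, as for linear and convex quadratic programs. In that case the range is closed, and Robinson's theorem \cite{Robinson} says that $\dist(z,\cA^{-1}v)$ is at most a constant times $\|u-v\|$ for all $(z,u)\in\gra\cA$ with $u$ near $v$.
\end{remark}

\section{A discrete algorithm}

The discretization of \eqref{DS} in \cite{THF} starts from $x_0,x_1,y_0\in\cH$ and, for $k\ge1$, computes
\begin{equation}\label{algo}
\left\{
\begin{aligned}
y_k&=x_k+\Big(1-\frac\alpha k\Big)(x_k-x_{k-1})+\Big(1-\frac\beta k\Big)(y_{k-1}-x_k),\\
x_{k+1}&=\Big(1-\frac1{\eta+1}\Big)y_k+\frac1{\eta+1}J_{\eta+1}^{\cA}y_k .
\end{aligned}
\right.
\end{equation}
We analyze it under the assumption
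\begin{equation}\label{Hd}
\cA\text{ is maximally $\rho$-comonotone},\quad\eta>-1,\quad\eta\ge-\rho-\tfrac12,\tag{H$'$}
\end{equation}
which is weaker than \eqref{H}. The residual is
\[
\mu_k=y_k-x_{k+1}=\cA_{\eta+1}y_k\in\cA(z_k),\qquad z_k=J_{\eta+1}^{\cA}y_k .
\]
Under \eqref{H}, it equals $\cA_\eta x_{k+1}$. Define
\begin{gather*}
p_k=x_{k+1}-x_k,\qquad w_k=y_k-x_k=p_k+\mu_k,\qquad n_k=\gamma p_k+\beta w_k,\\
N_k=\|\mu_k\|^2+\frac{\|n_k\|^2}{\beta\gamma}=\kappa\big(\gamma\|p_k\|^2+\beta\|w_k\|^2\big).
\end{gather*}
The role of $x(t)$ is played by the midpoint $\bar x_k=\frac12(y_k+x_{k+1})=z_k+(\eta+\frac12)\mu_k$. Indeed, \eqref{Hd} gives
\begin{equation}\label{mono}
\ip{\mu_k-\mu_j}{\bar x_k-\bar x_j}\ge0,\qquad\ip{\mu_k-u}{\bar x_k-q-(\eta+\tfrac12)u}\ge-\varepsilon
\end{equation}
for all $j,k\ge1$ and $(q,u)\in\gra_\varepsilon\cA$. Given $\hat q,u\in\cH$, put
\begin{gather*}
X_k=\bar x_k-\hat q+cku,\qquad M_k=\mu_k-u,\qquad W_k=w_k-(1-c)u,\\
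Z_k=x_k-\hat q+\big(ck+\tfrac12-c\big)u,\qquad
\cE_k=\frac12\|Z_k\|^2+\frac\gamma{2b}\Big\|Z_k+\frac k\gamma W_k\Big\|^2 .
\end{gather*}

\begin{lemma}\label{lem:dN}
Under \eqref{Hd}, for all $k\ge1$,
\begin{gather}
w_{k+1}=w_k-\frac{n_k}{k+1},\qquad\|p_{k+1}\|\le\Big\|p_k-\frac{n_k}{k+1}\Big\|,\label{rec}\\
N_{k+1}\le N_k-\kappa\,\frac{2k+2-\alpha}{(k+1)^2}\,\|n_k\|^2 .\label{dNk}
\end{gather}
\end{lemma}

\begin{proof}
The identity in \eqref{rec} is the first line of \eqref{algo} at index $k+1$. It implies $y_{k+1}-y_k=p_k-n_k/(k+1)$. By \eqref{mono},
\[
\|y_{k+1}-y_k\|^2-\|p_{k+1}\|^2=2\ip{\mu_{k+1}-\mu_k}{\bar x_{k+1}-\bar x_k}\ge0 .
\]
This proves \eqref{rec}. Insert \eqref{rec} in the second expression for $N_{k+1}$ and expand the squares to get \eqref{dNk}.
\end{proof}

\begin{lemma}\label{lem:dE}
For any $\hat q,u\in\cH$ and all $k\ge1$,
\begin{equation}\label{dEk}
\cE_{k+1}-\cE_k=-\ip{M_k}{X_k}-\frac1\gamma\Big(k-\frac{\alpha-1}2\Big)\|W_k\|^2 .
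\end{equation}
\end{lemma}

\begin{proof}
The definitions and \eqref{rec} give
\begin{equation}\label{link}
\begin{gathered}
Z_k+W_k=X_k+\tfrac12M_k,\qquad Z_{k+1}=X_k-\tfrac12M_k,\\
W_{k+1}=W_k-\frac{n_k}{k+1},\qquad n_k=\gamma(Z_{k+1}-Z_k)+\beta W_k=\alpha W_k-\gamma M_k .
\end{gathered}
\end{equation}
By the first line, the first term of $\cE_k$ changes by
\[
\ip{Z_k}{W_k}+\tfrac12\|W_k\|^2-\ip{M_k}{X_k}.
\]
By the second line, $Z_k+\frac k\gamma W_k$ changes by $-\frac b\gamma W_k$. Hence the second term of $\cE_k$ changes by
\[
-\ip{Z_k}{W_k}-\frac k\gamma\|W_k\|^2+\frac b{2\gamma}\|W_k\|^2 .
\]
Add the two expressions and use $\gamma+b=\alpha-1$.
\end{proof}

\begin{theorem}\label{thm:disc}
Assume \eqref{Hd}, $\beta>1$ and $\alpha\ge\beta+1$. Let $\{x_k\}$ and $\{y_k\}$ be generated by \eqref{algo}, and put
\[
R(q)=\|x_1-q\|+(1+|\eta|)\big(\|x_2-x_1\|+\|y_1-x_1\|\big).
\]
There is a constant $C$, depending only on $\alpha$ and $\beta$, such that:
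\begin{itemize}
\item[(i)] for all $\varepsilon\ge0$, $(q,u)\in\gra_\varepsilon\cA$ and $k\ge1$,
\[
\|\mu_k\|^2\le N_k\le\|u\|^2+C\Big(\frac{R(q)^2}{k^2}+\frac\varepsilon k\Big);
\]
\item[(ii)] if $\alpha>\beta+1$, then $\sum_{k\ge1}k\,(N_k-\|u\|^2)_+\le CR(q)^2$ for all $(q,u)\in\gra\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $k_0=\lceil\alpha\rceil$, $R=R(q)$, $\hat q=q+(\eta+\frac12)u$ and $\Delta_k=N_k-\|u\|^2$. For $j\ge k_0$, \eqref{dNk} shows that $\Delta_j$ is nonincreasing and that
\begin{equation}\label{diss}
\begin{aligned}
\kappa\|n_j\|^2&\le(j+1)(\Delta_j-\Delta_{j+1}),\\
2\kappa j\|n_j\|^2&\le j(j+1+\alpha)(\Delta_j-\Delta_{j+1}).
\end{aligned}
\end{equation}
The second line uses $(1-\theta)^{-1}\le1+2\theta$ for $\theta=\alpha/(2j+2)\le\frac12$.

By \eqref{rec}, $\|p_k\|+\|w_k\|\lesssim\|p_1\|+\|w_1\|$ for $k\le k_0$. Hence $N_k\lesssim R^2$ for all $k$. This takes care of any initial range of indices whose length depends only on $\alpha$ and $\beta$. We may assume $\Delta_{k_0}>0$. Then $\|u\|^2\le N_{k_0}$, so $\cE_{k_0}+k_0^2\Delta_{k_0}\lesssim R^2$.

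Let $m\ge k_0$ satisfy $\Delta_m>0$. On $\{k_0,\dots,m\}$, conditions \eqref{a1} and \eqref{a2} hold by \eqref{mono}, and \eqref{a3} holds because $\Delta_j>0$. For $k_0\le k\le m$, write $\sum$ for the sum over $k_0\le j<k$, and set
\begin{align*}
S_k&=\max_{k_0\le j\le k}\big(\cE_j+j^2\Delta_j\big)+(\gamma-1)\sum j\Delta_j,\\
K_k&=R^2+\varepsilon k+\sum\ip{M_j}{X_j}_- .
\end{align*}

\emph{Step 1: $S_k\lesssim K_k$.} Summing \eqref{dEk} gives
\[
\cE_k+\sum\big(\ip{M_j}{X_j}_++j\|W_j\|^2\big)\lesssim K_k .
\]
Inequality \eqref{alg} holds with $s=j$, since it used only \eqref{a1} and $\gamma M=\alpha W-n$. By \eqref{link},
\[
-2j\ip{W_j}{n_j}\le j(j+1)\big(\|W_{j+1}\|^2-\|W_j\|^2\big)\le(j+1)^2\|W_{j+1}\|^2-j^2\|W_j\|^2 .
\]
Therefore
\[
\sum j\Delta_j\le\frac\kappa\gamma\sum j\|n_j\|^2+CK_k .
\]
Sum the second line of \eqref{diss} by parts. Since $(k-1)(k+\alpha)\ge k^2$, we get
\[
k^2\Delta_k+2\kappa\sum j\|n_j\|^2\le CR^2+\sum(2j+\alpha)\Delta_j .
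\]
The last two inequalities imply
\[
k^2\Delta_k+2(\gamma-1)\sum j\Delta_j\le CK_k+\sum\frac\alpha{j^2}\,(j^2\Delta_j).
\]
The sequence $K_k$ is nondecreasing and $j^{-2}$ is summable. The discrete Gronwall lemma gives $k^2\Delta_k\lesssim K_k$. The whole right-hand side is then at most $CK_k$, and the claim follows.

\emph{Step 2: the estimate before index $k$.} By the first line of \eqref{diss} and summation by parts,
\[
\sum j^2\|n_j\|^2\lesssim\sum j^3(\Delta_j-\Delta_{j+1})\le k_0^3\Delta_{k_0}+3\sum j^2\Delta_j\le3kS_k .
\]
By \eqref{link}, $j\|M_j\|+\|X_j\|\lesssim\sqrt{\cE_j}+j\|n_j\|$. The Cauchy--Schwarz inequality gives $\sum(j\|M_j\|+\|X_j\|)\lesssim k\sqrt{S_k}$.

\emph{Step 3: the estimate after index $k$.} By \eqref{diss},
\[
\sum_{j=k}^{m-1}\frac{\|n_j\|^2}j\lesssim\Delta_k\le\frac{S_k}{k^2}.
\]
Let $e_j=Z_j+\frac\beta\gamma jW_j+(1-\frac\alpha{2\gamma})W_j$. From \eqref{link},
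\[
X_j+cjM_j=e_j-\frac{cj-\frac12}\gamma\,n_j,\qquad
e_{j+1}-e_j=-\frac b\gamma n_j-\Big(1-\frac\alpha{2\gamma}\Big)\frac{n_j}{j+1}.
\]
Thus $\frac{\|e_{j+1}\|}{j+1}\le\frac j{j+1}\frac{\|e_j\|}j+\frac1{j+1}C\|n_j\|$. By convexity of the square,
\[
\frac{\|e_{j+1}\|^2}{(j+1)^2}\le\frac{\|e_j\|^2}{j^2}-\frac{\|e_j\|^2}{j^2(j+1)}+\frac{C^2\|n_j\|^2}{j+1}.
\]
Summing and using $\|e_k\|^2\lesssim S_k$, we obtain
\[
\sum_{j=k}^{m-1}\frac1j\Big(\|n_j\|^2+\frac{\|X_j+cjM_j\|^2}{j^2}\Big)\lesssim\frac{S_k}{k^2}.
\]

\emph{Step 4: conclusion.} Let $L=L(\alpha,\beta)$ be given by Lemma \ref{lem:key}. If $m\ge Lk_0$, take $k=\lfloor m/L\rfloor$. The lemma gives $S_k\lesssim R^2+\varepsilon k$. By monotonicity,
\[
m^2\Delta_m\le4L^2k^2\Delta_k,\qquad\sum_{j=Lk_0}^mj\Delta_j\le2L^2\sum_{j=k_0}^kj\Delta_j .
\]
Together with $N_j\lesssim R^2$ for $j<Lk_0$, this proves (i) and (ii).
\end{proof}

\begin{theorem}\label{thm:discasym}
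Under the assumptions of Theorem \ref{thm:disc}, put
\[
D_k=\big(\|\mu_k\|^2-\|v\|^2\big)+\|\mu_k-v\|^2+\|x_{k+1}-x_k+cv\|^2 .
\]
\begin{itemize}
\item[(i)] $D_k\to0$ and $x_k/k\to-cv$. The bound of Theorem \ref{thm:asym}(i) holds for $D_k$, with $t=k$.
\item[(ii)] If $v\in\ran\cA$, then $D_k=O(k^{-2})$. If also $\alpha>\beta+1$, then $\sum_kkD_k<+\infty$ and $D_k=o(k^{-2})$.
\item[(iii)] If $v\in\ran\cA$, then $\|x_k+ckv-z\|$ converges for every $z\in\cA^{-1}v+\bR v$. If also \eqref{reg} holds, then $x_k+ckv$ converges strongly.
\item[(iv)] If $\zer\cA\ne\emptyset$, then $x_k$ converges weakly to a zero of $\cA$. Otherwise $\|x_k\|\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
As in \eqref{DN}, $0\le D_k+\|n_k\|^2\lesssim N_k-\|v\|^2$. So (i) and (ii) follow from Theorem \ref{thm:disc} and Lemma \ref{lem:elem}(i).

For (iii), take $u=v$ and $\hat q=q+(\eta+\frac12+r)v$, with $q\in\cA^{-1}v$ and $r\in\bR$. Then $Z_k=x_k+ckv-q-(\eta+r+c)v$. By \eqref{mono} and Proposition \ref{prop:basic}(iii), $\ip{M_k}{X_k}\ge0$ for $ck\ge r$. By \eqref{dEk}, $\cE_k$ is nonincreasing for $k\ge\max\{k_0,r/c\}$, and $\sum_kk\|W_k\|^2<+\infty$. Since
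\[
(k+1)W_{k+1}-kW_k=W_k-n_k=O(1/k),
\]
Lemma \ref{lem:elem}(ii) gives $kW_k\to0$. Hence $\|Z_k\|$ converges.

Under \eqref{reg}, choose $q_j\in\cA^{-1}v$ with $z_j-q_j\to0$, and take $q=q_j$ and $r=cj$. With this choice $X_j=z_j-q_j+(\eta+\frac12)M_j\to0$, so $Z_j\to0$ and $\cE_j\to0$. Since $\|Z_k\|^2\le2\cE_j$ for $k\ge j\ge k_0$, the sequence $x_k+ckv$ is Cauchy.

For (iv), if a subsequence of $x_k$ converges weakly, then $v=0$ by (i). Thus $y_k-x_k\to0$ and $\cA_{\eta+1}y_k\to0$, and the weak limit is a zero by Proposition \ref{prop:basic}(ii). We conclude as in Theorem \ref{thm:asym}(iv).
\end{proof}

\begin{remark}\label{rem:T}
Let $T:\cH\to\cH$ be any nonexpansive map. Then $\cA=T^{-1}-Id$ is maximally $(-\frac12)$-comonotone \cite{BMW}, and \eqref{Hd} allows $\eta=0$. In this case $x_{k+1}=Ty_k$, and \eqref{algo} is the fast Krasnoselskii--Mann iteration in the form of \cite{BCF}. With $x_0=x_1=y_0$, Theorem \ref{thm:disc} applied to $(q,u)=(Tz,z-Tz)$ gives
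\[
\|y_k-Ty_k\|^2\le\|z-Tz\|^2+C\,\frac{\|x_0-z\|^2+\|x_0-Tx_0\|^2}{k^2}\qquad\text{for every }z\in\cH .
\]
If $v\in\ran(Id-T)$ and $\alpha>\beta+1$, then $\|y_k-Ty_k-v\|^2=o(k^{-2})$. The hypothesis on $T$ is the same as in \eqref{PR}, and each step again uses one evaluation of $T$.
\end{remark}

\section{Examples}

The first example shows that the gap between Remark \ref{rem:T} and \eqref{PR} comes from the methods and not from their analysis.

\begin{example}\label{ex:halpern}
There is a nonexpansive map $T$ on $\bR^3$, with $v=(1,0,0)\in\ran(Id-T)$, for which \eqref{OHM} with $h_1=0$ satisfies
\[
\|h_k-Th_k-v\|^2\ge\frac{\log k}{25k^2}\qquad(k\ge1).
\]
Let $H_k=\sum_{j=1}^k1/j$ and $H_0=0$. Define
\begin{gather*}
g_k=\Big(-\frac{k(k-1)}2-H_{k-1},\ 1-k,\ \frac{(-1)^k}5\sqrt{H_{k-1}}\Big),\\
a_k=\frac{g_k-g_{k+1}}k,\qquad d_k=\frac{g_k+g_{k+1}}{2k}.
\end{gather*}
With $\psi_k=(H_{k-1}+H_k)/(2k)$, these vectors are
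\begin{align*}
a_k&=\Big(1+\frac1{k^2},\ \frac1k,\ (-1)^k\frac{\sqrt{H_{k-1}}+\sqrt{H_k}}{5k}\Big),\\
d_k&=\Big(-\frac k2-\psi_k,\ -1+\frac1{2k},\ (-1)^k\frac{\sqrt{H_{k-1}}-\sqrt{H_k}}{10k}\Big).
\end{align*}
We check that $\ip{a_j-a_k}{d_j-d_k}\ge0$ for $j<k$, one coordinate at a time.

Since $k\psi_k$ increases and $\psi_k\le\frac{2k-1}{2k}$, we have $\psi_k-\psi_{k+1}\le\frac{\psi_k}{k+1}\le\frac14$. So the first coordinate of $d_k$ drops by at least $\frac14$ at each step, and the first coordinates contribute at least $\frac14(j^{-2}-(j+1)^{-2})\ge\frac3{16}j^{-3}$. The second coordinates contribute a nonnegative amount. The third coordinates of $a_k$ and $d_k$ are bounded in absolute value by the decreasing sequences $2\sqrt{H_k}/(5k)$ and $1/(10k^2\sqrt{H_k})$. They contribute at least $-\frac4{25}j^{-3}$, and $\frac4{25}<\frac3{16}$.

Moreover, for $r\ge0$,
\[
\ip{a_k-v}{d_k-(-r,-3,0)}\ge-\frac1{2k}-\frac1{k^2}+\frac2k-\frac1{50k^3}>0 .
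\]
Thus the pairs $(d_k,a_k)$ and $((-r,-3,0),v)$ form a monotone set. Its image under $(d,a)\mapsto(d-\frac12a,a)$ lies in the graph of a maximally $(-\frac12)$-comonotone operator $\cA$. By Proposition \ref{prop:basic}(i) and (iv), $T=J_1^{\cA}$ is nonexpansive and $v$ is the minimal vector.

By construction $T(d_k+\frac12a_k)=d_k-\frac12a_k$, that is, $T(g_k/k)=g_{k+1}/k$. Hence $h_k=g_k/k$ is the sequence \eqref{OHM}, and $h_k-Th_k=a_k$. The third coordinate of $a_k$ gives the stated bound.
\end{example}

In the remaining examples, $\rho\in\bR$ and $\eta>\max\{-\rho,0\}$ are arbitrary and $\theta=\rho+\eta$. We use the following way of building trajectories. Let $\tau=\log t$, let $\xi(\tau)$ be a smooth curve, and let primes denote derivatives in $\tau$. Put
\begin{equation}\label{recipe}
X=\xi+\frac{\xi'}b,\qquad M=-\frac{(\alpha-1)\xi'+\xi''}{bt},\qquad x=X-ctv,\qquad\mu=M+v .
\end{equation}
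Then $W=\dot X+M=-\gamma\xi'/(bt)$ satisfies $t\dot W=-\gamma\dot X-\beta W$. So $(x,\mu)$ solves the differential equation in \eqref{DS}. Suppose that, for all large $t$, all $s>t$ and all $r\ge0$,
\begin{equation}\label{interp}
\begin{gathered}
\ip{\mu(t)-\mu(s)}{x(t)-x(s)}\ge\theta\|\mu(t)-\mu(s)\|^2,\\
\ip{M(t)}{x(t)+rv}\ge\theta\|M(t)\|^2 .
\end{gathered}
\end{equation}
Then the pairs $(x(t)-\eta\mu(t),\mu(t))$ and $(-(r+\eta)v,v)$ form a $\rho$-comonotone set. Any maximal extension $\cA$ has minimal vector $v\in\ran\cA$, by Proposition \ref{prop:basic}(iv). By Theorem \ref{thm:exist}, it has a trajectory that agrees with $x$ for large $t$.

\begin{example}\label{ex:rates}
Neither exponent of $t$ in Theorem \ref{thm:main}(i) can be increased, even for a fixed operator with $v\ne0$.

For the first exponent, take $\cH=\bR^2$, $v=(1,0)$ and $\xi=(0,e^{-\delta\tau})$ with $0<\delta<b$. The second coordinates in \eqref{recipe} are
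\[
X_2=\Big(1-\frac\delta b\Big)t^{-\delta},\qquad M_2=\frac{\delta(\alpha-1-\delta)}b\,t^{-1-\delta}.
\]
Both decrease to zero, and $0<\dot M_2/\dot X_2=O(1/t)$. So \eqref{interp} holds. Here $\|\mu(t)\|^2-\|v\|^2$ is a positive multiple of $t^{-2-2\delta}$, and $\delta$ can be arbitrarily small.

For the second exponent, take $\cH=\bR$ and $F(x)=1+\theta^{-1}(1+x_-)^{-1}$. This function is nondecreasing and $\theta^{-1}$-Lipschitz, so $F=\cA_\eta$ for a maximally $\rho$-comonotone $\cA$. The minimal vector $v=1$ is not in the range. Since $x(F(x)-1)-\theta(F(x)-1)^2\ge-2/\theta$, we have $(-\eta,1)\in\gra_{2/\theta}\cA$. Theorem \ref{thm:asym}(i) gives $x(t)\sim-ct$, so $\|\mu(t)\|^2-\|v\|^2\sim2/(\theta ct)$.
\end{example}

\begin{example}\label{ex:circle}
Without \eqref{reg}, the curve $x(t)+ctv$ need not converge, even if $v\in\ran\cA$ and the dimension is three. Take $\cH=\bR\times\mathbb C$, $v=(1,0)$ and
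\[
\xi(\tau)=\big(e^{-\tau}\tau^{-7/4},\ (1+\tau^{-1/2})e^{i\log\tau}\big).
\]
In the first coordinate, \eqref{recipe} gives $X_1\to0$, $\dot X_1\to0$, and
\[
M_1\sim\frac{\alpha-2}b\,t^{-2}\tau^{-7/4},\qquad\dot M_1\sim-\frac2tM_1 .
\]
In the second coordinate, the $j$th derivative of $\xi_2$ is $O(\tau^{-j})$. Hence
\[
|M_2|+|\dot X_2|+t|\dot M_2|=O\Big(\frac1{t\tau}\Big),\qquad\ip{M_2}{X_2}\sim\frac{\alpha-1}{2b}\,t^{-1}\tau^{-3/2}.
\]
Let $t$ be large, $s>t$ and $\delta=(s-t)/s$. Since $tM_1(t)$ is eventually decreasing, $M_1(t)-M_1(s)\ge\delta M_1(t)$. Also $x_1(t)-x_1(s)\ge c(s-t)/2$, while
\[
\|\mu(t)-\mu(s)\|=O\Big(\frac\delta{t\tau}\Big),\qquad|X_2(t)-X_2(s)|=O\Big(\frac{s-t}{t\tau}\Big).
\]
So the left side minus the right side of the first inequality in \eqref{interp} is at least
\[
\delta(s-t)\,t^{-2}\big(c_1\tau^{-7/4}-c_2\tau^{-2}\big),
\]
with constants $c_1,c_2>0$. For the second inequality, since $rM_1\ge0$, the difference is at least $\ip{M_2}{X_2}-O(t^{-1}\tau^{-7/4})$. Both are positive for large $t$. For the resulting trajectory, $x(t)+ctv=X(t)$ has the whole circle $\{0\}\times\{|z|=1\}$ as its set of cluster points.
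\end{example}

\begin{example}\label{ex:boundary}
For $\alpha=\beta+1$, the integral estimate can fail even when $\zer\cA\ne\emptyset$. Let $\cH$ be the complex space $\ell^2$, viewed as a real Hilbert space. Let $\cA_\eta$ be the diagonal operator with entries $\lambda_j=(\theta-ij)^{-1}$. It is $\theta$-cocoercive, so it comes from a maximally $\rho$-comonotone $\cA$. The function
\[
\Phi(z)=\beta\int_0^1s^{\beta-1}e^{-zs}\,ds
\]
satisfies $z\Phi''+(\beta+1+z)\Phi'+\beta\Phi=0$, as one sees by integrating the derivative of $s^\beta(1-s)e^{-zs}$ over $[0,1]$. Hence $x(t)=(a_j\Phi(\lambda_jt))_j$ is a trajectory for each $(a_j)\in\ell^2$.

Integration by parts and the Riemann--Lebesgue lemma give $s|\Phi(is)|\to\beta$ as $s\to+\infty$. Since $\lambda_j\to0$ and $\lambda_j/|\lambda_j|\to i$, Fatou's lemma yields
\[
I_j:=\int_{t_0}^{+\infty}t\,|\lambda_j\Phi(\lambda_jt)|^2dt
=\int_{|\lambda_j|t_0}^{+\infty}s\,\Big|\Phi\Big(\frac{\lambda_j}{|\lambda_j|}s\Big)\Big|^2ds\longrightarrow+\infty .
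\]
Choose $(a_j)\in\ell^2$ with $\sum_j|a_j|^2I_j=+\infty$. Then $\int_{t_0}^{+\infty}t\|\mu(t)\|^2dt=+\infty$.
\end{example}

\section{Concluding remarks}

The system \eqref{DS} and the algorithm \eqref{algo} do not need a zero in order to accelerate. Their squared residual exceeds the squared norm of any given value of the operator by at most $O(t^{-2})$. When the least norm is attained and $\alpha>\beta+1$, the residual approaches the minimal vector at the rate $o(1/t)$ known for solvable problems. The optimal Halpern method can be slower by a factor of at least $\sqrt{\log k}$. Convergence of the trajectory is the one conclusion that does not extend in full: after its drift is removed, the trajectory converges under \eqref{reg} but not in general. The constant produced by Lemma \ref{lem:key} is large, and we have not determined the best constant in \eqref{intro}.

\end{document}
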